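# Exactness of the cavity method for large deviations on Erdős–Rényi graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large deviations cavity method predicts the exponential moments $\mathbb E e^{-yE}$ of the optimal cost $E$ of a random optimization problem. We prove that, once optimized over all finite numbers of steps of replica symmetry breaking, it is exact for vertex cover and coloring on the Erdős–Rényi graph $G(N,\gamma/N)$. This holds for every mean degree $\gamma$ and for $y$ of either sign. More generally, we obtain a Mézard–Parisi formula for the moments $\mathbb EZ^n$, with $n<1$ and $n\ne0$, of pair models with finitely many spin values that satisfy an antiferromagnetic positivity condition. For the two optimization problems, the formula gives the rate of atypically low costs at every positive energy density. For atypically high costs, it gives the rate at energy densities that are derivatives of the potential. An example shows that a Legendre transform cannot give that rate everywhere.

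## I. Introduction

The optimal cost of a large random instance of a combinatorial problem is usually close to a deterministic value, which statistical physics computes with the cavity method [2]. Instances with a different cost are exponentially rare. They nevertheless determine how often a random construction fails, and they become typical when a network is free to rearrange its links.

Rivoire [1] extended the cavity method to these instances, following a replica computation of Montanari and Zecchina [3]. He weighted each graph by $e^{-yE}$, where $E$ is its optimal cost, so that negative values of $y$ favor highly frustrated graphs. He proposed that the graph then acts as one more level of the Mézard–Parisi hierarchy, placed above the others and carrying the exponent $y$. Parisi and Rizzo [4] later developed a corresponding replica functional for diluted spin glasses.

Rigorous work has mostly concerned typical graphs, that is, $y=0$. Interpolation gives one-sided bounds [5–7]. It also gives the existence of limits, including an exponential rate for the probability of satisfiability [8]. The matching Mézard–Parisi formula was proved in 2026 by Panchenko [9] and by OpenAI [10], and was extended to Potts models and to zero temperature [11, 12]. The structure theory in [9, 11, 13] rests on identities that are enforced through concentration of the free energy over the disorder. Such estimates do not directly apply under an exponential tilt. For fully connected Gaussian models, Talagrand [14] computed the positive moments of the partition function, and [15] treats one tail of the ground-state energy. I know of no earlier proof of the cavity formula for moments in the glassy phase of a diluted model.

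We prove that formula here for antiferromagnetic pair models on Erdős–Rényi graphs. Two new arguments are involved. The first is a decoupling statement valid for *every* Hamiltonian, so that it applies to atypical graphs. Combined with the Aizenman–Sims–Starr scheme [16], it settles $y>0$. For $y<0$ it leaves a global label, which could describe several states held in competition by the tilt. The second argument shows that this label can be removed.

The decoupling uses a Gaussian covariance estimate of the kind found in stochastic localization [17]. Related ideas in the typical case are the recursion of [13], where the messages of one level become the spins of the next, and the averaging over levels by martingale energy in [10]. No result of [9–13] is used in the proofs.

Section II defines the models and states the results. Sections III and IV prove the two bounds. Section V treats negative $y$ and the zero-temperature limit, and Section VI derives the rate functions.

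## II. Optimization problems and trial potentials

### A. Models

Let $G$ be the Erdős–Rényi graph on $[N]=\{1,\dots,N\}$ with edge probability $\gamma/N$. Spins take values in a finite set $\Omega$. Given $u:\Omega\to\mathbb R$ and a symmetric $c:\Omega^2\to[0,1]$, set

$$\mathcal E_G(\sigma)=\sum_i u(\sigma_i)+\sum_{ij\in G}c(\sigma_i,\sigma_j),\qquad Z_G=\sum_\sigma e^{-\beta\mathcal E_G(\sigma)},\qquad \Phi(G)=\frac1\beta\ln Z_G .$$

At $\beta=\infty$ we put $\Phi(G)=-E_G$, where $E_G=\min_\sigma\mathcal E_G(\sigma)$. We assume the following condition, which is standard in interpolation arguments [19].

**(AF)** The matrix $\big(1-e^{-\beta c(s,s')}\big)_{s,s'\in\Omega}$ is positive semidefinite. At $\beta=\infty$, this is required for all finite $\beta$.

Both examples of [1] satisfy (AF).

- *Vertex cover.* Take $\Omega=\{0,1\}$, $u(s)=1-s$ and $c(s,s')=ss'$. Then $E_G$ is the size of a minimum vertex cover, which is $N$ minus the independence number.
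- *Coloring.* Take $\Omega=[q]$, $u=0$ and $c(s,s')=\mathbf 1_{s=s'}$. Then $E_G$ is the least number of monochromatic edges.

### B. Hierarchical trials

For a random variable $W$, write

$$\langle W\rangle_m=\frac1m\ln\mathbb E e^{mW},\qquad \langle W\rangle_0=\mathbb EW,$$

and let $\langle W\mid\cdot\rangle_m$ be the conditional version.

Fix a depth $r\ge0$ and finite exponents

$$\max(y,0)\le m_1\le\dots\le m_r\le\beta .$$

Let $\mathcal M_r=\Omega$, and let $\mathcal M_{l-1}$ be the compact space of probability measures on $\mathcal M_l$. Elements of these spaces are called *messages*. A function $f:\Omega^k\to\mathbb R$ extends to continuous functions $f_l$ on $\mathcal M_l^k$ by $f_r=f$ and

$$f_{l-1}(x_1,\dots,x_k)=\big\langle f_l(x_1',\dots,x_k')\big\rangle_{m_l},\qquad x_j'\sim x_j\text{ independently}. \tag{1}$$

The functions describing the addition of a node and of a link are

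$$V^k(s_1,\dots,s_k)=\frac1\beta\ln\sum_{s}e^{-\beta[u(s)+\sum_jc(s,s_j)]},\qquad U=-c .$$

At $\beta=\infty$, $V^k$ is the corresponding maximum over $s$.

A *trial* consists of a depth, a sequence of exponents and a law $\pi$ on $\mathcal M_0$. With $k\sim\mathrm{Poisson}(\gamma)$ and independent $x_j\sim\pi$, its value is

$$P_y=\frac1y\ln\mathbb E e^{yV_0^k(x_1,\dots,x_k)}-\frac{\gamma}{2y}\Big(\mathbb E e^{yU_0(x_1,x_2)}-1\Big). \tag{2}$$

For vertex cover at $\beta=\infty$, with $r=0$ and $\pi(1)=\eta$, this reads

$$-yP_y=-\ln\big[e^{-y}+(1-e^{-y})e^{-\gamma\eta}\big]+\frac\gamma2(e^{-y}-1)\eta^2 . \tag{3}$$

This is the replica symmetric potential found in [1] for the binomial ensemble. Deeper trials are the multi-step versions of that computation.

### C. Results

**Theorem 1 (cavity formula).** *Assume (AF). Let $\gamma>0$ and $\beta\in(0,\infty]$, and let $y<\beta$ be a nonzero real number. Then*

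$$\lim_{N\to\infty}\frac1{yN}\ln\mathbb E e^{y\Phi(G)}=\inf_{\text{trials}}P_y .$$

At finite temperature, $e^{y\Phi}=Z_G^{\,n}$ with $n=y/\beta<1$. At zero temperature, every nonzero real $y$ is covered. When $y<0$, only the outermost exponent is negative.

For $\beta=\infty$, define the potential $\mathcal F(y)=-y\inf P_y$, with $\mathcal F(0)=0$. By Theorem 1 it is finite and concave. Let $L(\epsilon)=\sup_{y\in\mathbb R}[\mathcal F(y)-y\epsilon]$.

**Theorem 2 (rate functions).** *Consider vertex cover or coloring, with any $\gamma>0$.*

*(a) For every $\epsilon>0$,*

$$\lim_{N\to\infty}\frac1N\ln\mathbb P(E_G\le\epsilon N)=-\sup_{y\ge0}\,[\mathcal F(y)-y\epsilon].$$

*(b) Let $y$ be a point where $\mathcal F$ is differentiable, and let $\epsilon=\mathcal F'(y)$. The upper and lower limits in $N$ of $N^{-1}\ln\mathbb P(|E_G/N-\epsilon|<\delta)$ both tend to $-L(\epsilon)$ as $\delta\downarrow0$.*

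Section VI shows that (b) does not extend to every $\epsilon$. It also shows that (3) alone is insufficient at every $\gamma>0$.

## III. The interpolation bound

Until Section V C, $\beta$ is finite. Constants $C$ and $O(\cdot)$ depend only on the model, $\beta$, $\gamma$ and $y$, unless indicated otherwise.

### A. Exponential means

The mean $\langle W\rangle_m$ increases with $W$ and with $m$, and is additive over independent summands. For $m\ge0$ it is convex in $W$. Two consecutive levels with equal exponents can be merged. If $|W|\le B$, Hoeffding's lemma gives

$$|\langle W\rangle_m-\mathbb EW|\le |m|B^2/2 . \tag{4}$$

Multiplying all exponents in (1) by $\theta\in(0,1)$ replaces $f_0$ by $\theta^{-1}(\theta f)_0$, and

$$|\theta^{-1}(\theta f)_0-f_0|\le2(1-\theta)\|f\|_\infty . \tag{5}$$

Consider a nested mean $W_{l-1}=\langle W_l\mid\mathscr F_{l-1}\rangle_{m_l}$ along a filtration, whose innermost level is the sum over $\sigma$ at exponent $\beta$. Adding a bounded term at the innermost level changes $W_0$ by the nested mean of that term. This mean has the same exponents, with the conditional law at level $l$ tilted by $e^{m_l(W_l-W_{l-1})}$. We call the change a *shift*.

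Functions and products of matrices will be entrywise, except in covariance and Hessian formulas. Call a symmetric matrix $D$ with nonpositive entries *$m$-negative* if $(1-e^{mD})/m$ is positive semidefinite. At $m=0$ this expression means $-D$.

**Lemma 1.** *If $D$ is $m$-negative and $m\ge0$, then it is $m'$-negative for every real $m'\le m$. If a bounded random matrix $D$ is $m$-negative, so is $\langle D\rangle_m$.*

*Proof.* For $0<m'\le m$, the function $1-(1-v)^{m'/m}$ has nonnegative Taylor coefficients. Apply it to $1-e^{mD}$ and use the Schur product theorem. Letting $m'\downarrow0$ shows that $-D$ is positive semidefinite. Expanding $e^{m'D}-1$ then covers $m'<0$. The second assertion is linearity of expectation. ∎

By (AF) and Lemma 1, $-\lambda c$ is $\beta$-negative for every $\lambda\in[0,1]$. Suppose the exponents of a nested mean increase inward and lie in $[m,\beta]$, with $m\ge0$. Applying Lemma 1 level by level shows that, for any finite family of spins $(s_z)$, the shifts produced by $-\lambda c(s_z,s_{z'})$ form an $m$-negative matrix.

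### B. Poisson graphs and mixed trials

Let $G_N$ be the multigraph with a $\mathrm{Poisson}(\gamma N/2)$ number of edges, each having two independent uniform endpoints. One edge changes $\Phi$ by at most 1. Changing the edge count of one pair from Bernoulli to Poisson therefore multiplies $\mathbb Ee^{y\Phi}$ by $1+O(N^{-2})$. Allowing loops at one node multiplies it by $1+O(N^{-1})$. We may thus work with $G_N$. Similarly, adding an independent Poisson number of edges of mean $d$ changes $\langle\Phi\rangle_y$ by $O(d)$.

For $y<0$ we need two auxiliary extensions.

First, fix a law $\rho$ on $[0,1]$ and multiply the cost of each edge $e$ by an independent *strength* $\lambda_e\sim\rho$. Let $\Phi^\rho(G)$ be the expectation of $\Phi$ over the strengths. If $\int(1-\lambda)\,d\rho\le\kappa\le1$, then $|\Phi^\rho-\Phi|\le\kappa|G|$, where $|G|$ is the number of edges. Weighting $G_N$ by $e^{\pm y\kappa|G_N|}$ changes $\gamma$ by $O(\kappa)$ and the normalization by $e^{O(\kappa N)}$. Hence

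$$|\langle\Phi^\rho(G_N)\rangle_y-\langle\Phi(G_N)\rangle_y|\le C\kappa N. \tag{6}$$

Second, a *mixed trial* consists of exponents as before, together with:

- a finite set $\mathcal A$ of types, with law $\pi$;
- a finite set of labels $g$, with probabilities $p_g>0$;
- messages $x(g,a)\in\mathcal M_0$.

Let $V_g(a_1,\dots,a_k)$ and $U_g(a,b)$ be $V_0^k$ and $U_0$ evaluated at the messages $x(g,\cdot)$. Here each link cost is multiplied by its own strength, and the result is averaged over the strengths. Put $\bar V=\sum_gp_gV_g$ and $\bar U=\sum_gp_gU_g$. The value $P^\rho_y$ is given by (2), with $\bar V,\bar U$ in place of $V_0^k,U_0$ and with independent types as arguments. Note that all arguments share the same label.

For $y>0$ we always take $\rho=\delta_1$ and a single label. A mixed trial is then an ordinary trial with finitely supported $\pi$. By continuity, restricting to finite support does not change the infimum of (2).

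### C. Interpolation

The following adapts the interpolation of [5–7] to the tilted measure.

**Proposition 1.** *Every mixed trial satisfies $N^{-1}\langle\Phi^\rho(G_N)\rangle_y\le P_y^\rho$.*

*Proof.* For $t\in[0,1]$, let $\omega_t$ consist of $\mathrm{Poisson}(t\gamma N/2)$ uniform edges and $\mathrm{Poisson}((1-t)\gamma N)$ *fields* $(i,a)$, with $i$ uniform and $a\sim\pi$.

Given $g$, each field carries an independent chain $x^0=x(g,a)$, $x^l\sim x^{l-1}$, ending in a spin $x^r$. It adds $\lambda c(\sigma_i,x^r)$ to the energy, with its own strength $\lambda$. Starting from $\beta^{-1}\ln Z$, take the nested mean over the levels $r,\dots,1$ of all chains, and then the expectation over all strengths. Call the result $X_g(\omega)$, and put

$$X=\sum_gp_gX_g,\qquad A(t)=N^{-1}\langle X(\omega_t)\rangle_y .$$

Then $A(1)=N^{-1}\langle\Phi^\rho(G_N)\rangle_y$. At $t=0$ the nodes are independent, so $A(0)$ is the first term of $P^\rho_y$.

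Define a matrix $D_g$ on $[N]\sqcup\mathcal A$. Its entries $D_g(i,j)$ and $D_g(i,a)$ are the changes in $X_g$ caused by a new edge and by a new field, and $D_g(a,b)=U_g(a,b)$.

This matrix is $\max(y,0)$-negative. To see this, adjoin $n$ independent chains of each type, coupled to nothing. Apply Section III A to their terminal spins and to $\sigma_1,\dots,\sigma_N$. Test the resulting matrix on vectors that are constant over the copies of each type, and let $n\to\infty$. The diagonal entries of the copies contribute $O(1/n)$. The average over strengths is needed only for $y<0$, and it preserves $0$-negativity.

It follows that $D=\sum_gp_gD_g$ is $y$-negative. Set $K=e^{yD}$, and write $K(\cdot,\cdot)$ also for the associated bilinear form on signed measures. Let $\mu$ be uniform on $[N]$ and $\Delta=\mu-\pi$. Let $\mathbb E_t$ denote expectation under the law of $\omega_t$ tilted by $e^{yX}$. Differentiating the Poisson intensities gives

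$$A'(t)=\frac{\gamma}{2y}\,\mathbb E_tK(\Delta,\Delta)-\ell,\qquad \ell=\frac\gamma{2y}\big(K(\pi,\pi)-1\big). \tag{7}$$

The number $\ell$ is deterministic. Since $\Delta$ has total mass zero, $y$-negativity gives $A'(t)\le-\ell$. Hence $A(1)\le A(0)-\ell=P_y^\rho$. ∎

With $\rho=\delta_1$ and one label, this is the upper bound in Theorem 1.

## IV. The cavity bound

### A. Decoupling an arbitrary Hamiltonian

The cavity method treats the neighbors of a new node as independent at every level of the hierarchy. We now arrange this for an arbitrary Hamiltonian, at the price of a bounded change in its free energy.

For $I=(i_1,\dots,i_k)\in[N]^k$, write $f_I(\sigma)=f(\sigma_{i_1},\dots,\sigma_{i_k})$ and $x_I=(x_{i_1},\dots,x_{i_k})$.

**Proposition 2.** *Fix $\theta\in(0,1)$, integers $r,k\ge1$ and numbers $B,t,\tau>0$. Put $m_l=\beta\theta^{r-l}$ for $0\le l\le r$. There is a constant $C_*$ with the following property.*

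*For every $N$, one can assign to each $H:\Omega^N\to\mathbb R$ a number $\Psi(H)$, a random state $\alpha$ and messages $x_i(H;\alpha)\in\mathcal M_0$ such that*

$$\Big|\Psi(H)-\frac1\beta\ln\sum_\sigma e^{\beta H(\sigma)}\Big|\le C_* \tag{8}$$

*and, for every $f:\Omega^k\to[-B,B]$,*

$$\Big|\Psi(H+f_I)-\Psi(H)-\big\langle f_0(x_I(H;\alpha))\big\rangle_{m_0}\Big|\le2(1-\theta)B+\xi(I). \tag{9}$$

*The mean in (9) is over $\alpha$. The error $\xi\ge0$ satisfies $\mathbb Ee^{t\xi(I)}\le1+\tau$ for uniformly random $I$.*

*Proof.* We build the hierarchy one level at a time, from $l=r$ down to $l=0$.

*Induction hypothesis.* A scheme at level $l$ consists of a measure $\mathsf P$ on a space of states $\alpha$, free energies $X(H;\alpha)$ and messages $x_i(H;\alpha)\in\mathcal M_l$. It depends on $N$ and on integer parameters $J_{l+1},\dots,J_r$. Its Gibbs measure is $\Gamma_H\propto e^{m_lX(H;\alpha)}\mathsf P(d\alpha)$.

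Limits are taken uniformly in $(N,H,f)$. We send $J_r$ to infinity first, then $J_{r-1}$, and so on down to $J_{l+1}$, taking upper limits at intermediate stages. A random variable is *small* if it tends to zero in probability in this sense. A variable $\xi$ is *negligible* if $\mathbb Ee^{v|\xi|}\to1$ for every $v>0$.

Bounded small variables are negligible, and so are sums of negligible variables. Both notions survive a change of measure whose density is bounded in $L^2$. We also use the following fact. If $|W|\le B$ and $\xi\ge0$ is negligible, then for $m>0$,

$$\big|\langle W\pm\xi\mid\cdot\rangle_m-\langle W\mid\cdot\rangle_m\big|\le\frac1m\ln\Big(1+e^{2mB}\,\mathbb E[e^{m\xi}-1\mid\cdot]\Big), \tag{10}$$

and the right side is negligible.

Let $f_l^-$ be defined by (1) with all exponents multiplied by $\theta$, so that $m_l$ is replaced by $m_{l-1}$. Take $\alpha\sim\Gamma_H$, and let $I\in[N]^k$ and $j\in[N]$ be independent and uniform. We require three properties.

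1. The number $m_l^{-1}\ln\int e^{m_lX}d\mathsf P$ differs from $\beta^{-1}\ln\sum e^{\beta H}$ by at most a constant independent of $N$ and $H$.
2. For some negligible $\xi\ge0$, the shift $S=X(H+f_I;\alpha)-X(H;\alpha)$ satisfies
$$f_l^-(x_I)-\xi\le S\le f_l(x_I)+\xi ,\qquad x_I=x_I(H;\alpha).$$
3. The distance between $x_j(H+f_I;\alpha)$ and $x_j(H;\alpha)$ is small.

At level $r$, take counting measure on $\Omega^N$, with $X(H;\sigma)=H(\sigma)$ and $x_i=\sigma_i$. All three properties hold exactly.

*Construction of the next level.* Write $m=m_l$, $m'=m_{l-1}$ and $J=J_l$. Choose continuous functions $\varphi_n:\mathcal M_l\to[-1,1]$, $n\ge1$, with dense linear span. Define

$$Y(H;\alpha)=\big(2^{-n}N^{-1/2}\varphi_n(x_i(H;\alpha))\big)_{i\le N,\ n\le J},\qquad |Y|\le1 .$$

Let $z_1,\dots,z_J$ be independent centered Gaussian vectors with covariance $J\,\mathrm{Id}$, and let $z$ be their sum. Let $\nu$ be independent and uniform in $\{0,\dots,J-1\}$. The new state is $\alpha'=(\nu,z_1,\dots,z_\nu)$, and its law is the new reference measure. Set

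$$X^\circ(H;z)=\frac1m\ln\int e^{m[X(H;\alpha)+z\cdot Y(H;\alpha)]}\,\mathsf P(d\alpha),\qquad X'(H;\alpha')=\langle X^\circ(H;z)\mid\alpha'\rangle_{m'} .$$

Define a joint law $Q_H$ as follows. Tilt $(\nu,z_1,\dots,z_J)$ by $e^{m'X^\circ}$, and then draw $\alpha$ with weight $e^{m[X+z\cdot Y]}\mathsf P(d\alpha)$. The marginal of $\alpha'$ is the new Gibbs measure. The new message $x_i'(H;\alpha')$ is the law of $x_i(H;\alpha)$ under $Q_H(\cdot\mid\alpha')$.

Put $\Lambda(z)=X^\circ(H;z)-X^\circ(H;0)$ and $\bar Y=\int Y\,d\Gamma_H$. Jensen's inequality gives $\Lambda(z)\ge z\cdot\bar Y$. Therefore

$$0\le\langle\Lambda\rangle_{m'}\le\langle\Lambda\rangle_m\le\beta J^2/2,$$

which proves property 1.

The density of $Q_H$ with respect to the product of $\Gamma_H$ and the original law of $(\nu,z_1,\dots,z_J)$ is at most

$$\exp\big(z\cdot[mY-(m-m')\bar Y]\big).$$

Its $L^2$ norm is at most $e^{4\beta^2J^2}$. For fixed $J$, small and negligible variables thus remain so under $Q_H$. From now on, expectations are under $Q_H$ and the random sites.

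*Decoupling.* Let $\mathscr G_n$ be generated by $z_1,\dots,z_n$. Let $X_n$ be the mean of $X^\circ$ at exponent $m'$ over the untilted $z_{n+1},\dots,z_J$, viewed as a function of $z_1+\dots+z_n$. Differentiating twice gives

$$\nabla^2X_n=m\,\mathbb E[\operatorname{Cov}(Y\mid z)\mid\mathscr G_n]+m'\operatorname{Cov}(\mathbb E[Y\mid z]\mid\mathscr G_n)\succeq m'\operatorname{Cov}(Y\mid\mathscr G_n).$$

Given $\mathscr G_n$, the vector $z_{n+1}$ has a density $e^{\psi}$ with $\nabla^2\psi=m'\nabla^2X_{n+1}-J^{-1}\mathrm{Id}$. Integration by parts gives $\int e^\psi\nabla^2\psi=-\int e^\psi\nabla\psi\nabla\psi^{\mathsf T}\preceq0$. Consequently

$$\mathbb E[\operatorname{Cov}(Y\mid\mathscr G_{n+1})\mid\mathscr G_n]\preceq\frac{\mathrm{Id}}{Jm'^2}.$$

Let $M_n=\mathbb E[Y\mid\mathscr G_n]$. The law of total covariance yields

$$\|\operatorname{Cov}(Y\mid\mathscr G_n)\|_{\rm op}\le\frac1{Jm'^2}+\mathbb E\big[|M_{n+1}-M_n|^2\mid\mathscr G_n\big].$$

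Since $\sum_n\mathbb E|M_{n+1}-M_n|^2\le1$, averaging over $n=\nu$ gives

$$\mathbb E\|\operatorname{Cov}(Y\mid\alpha')\|_{\rm op}\le(1+m'^{-2})/J .$$

For any scalar $R$, we have $|\operatorname{Cov}(Y,R\mid\alpha')|^2\le\|\operatorname{Cov}(Y\mid\alpha')\|_{\rm op}\,\mathbb E[R^2\mid\alpha']$. Hence, if $R$ does not depend on the uniform site $j$ and $n\le J$,

$$\mathbb E\big|\operatorname{Cov}(\varphi_n(x_j),R\mid\alpha')\big|\le2^n\Big(\frac{1+m'^{-2}}J\Big)^{1/2}(\mathbb ER^2)^{1/2}. \tag{11}$$

Here and below, conditional expectations keep the sites fixed.

Apply (11) to one factor at a time in a product of $k$ test functions, and use the Stone–Weierstrass theorem. For every continuous $F$ on $\mathcal M_l^k$, we find that

$$\mathbb E[F(x_I)\mid\alpha']-\int F\,dx'_{i_1}\cdots dx'_{i_k}\quad\text{is small.} \tag{12}$$

This is uniform over compact sets of functions $F$. In particular, it is uniform over $e^{mf_l}$ and $e^{m'f_l^-}$ with $\|f\|_\infty\le B$.

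*Property 2.* Let

$$\hat S=S+z\cdot[Y(H+f_I;\alpha)-Y(H;\alpha)] .$$

Before tilting, the second term is conditionally Gaussian. Its variance is at most $4J^2$, and is small by property 3 of the old scheme. For fixed $J$ this term is therefore negligible, also under $Q_H$.

The shift of $X^\circ$ is $S^\circ=\langle\hat S\mid z\rangle_m$, and the shift of $X'$ is $S'=\langle S^\circ\mid\alpha'\rangle_{m'}$. Monotonicity in the exponent gives

$$\langle\hat S\mid\alpha'\rangle_{m'}\le S'\le\langle\hat S\mid\alpha'\rangle_m .$$

By the old property 2, together with (10) and (12), the right side is at most $f_{l-1}(x_I')$ plus a negligible term. Likewise, the left side is at least $f^-_{l-1}(x'_I)$ minus a negligible term.

*Property 3.* The density of $Q_{H+f_I}(\cdot\mid\alpha')$ with respect to $Q_H(\cdot\mid\alpha')$ is

$$R=\exp\big(m(\hat S-S^\circ)+m'(S^\circ-S')\big).$$

For fixed $J$, each of $|\hat S|$, $|S^\circ|$ and $|S'|$ is at most $B$ plus a negligible term. Thus the upper limit of $\mathbb ER^2$ is at most $e^{8\beta B}$, a bound independent of $J$. Now

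$$\int\varphi_n\,dx_j'(H+f_I;\alpha')=\mathbb E[R\,\varphi_n(x_j(H+f_I;\alpha))\mid\alpha'] .$$

By the old property 3 and Cauchy–Schwarz, we may replace $H+f_I$ by $H$ on the right, with a small error. Since $\mathbb E[R\mid\alpha']=1$, the result differs from $\int\varphi_n\,dx_j'(H;\alpha')$ by the covariance in (11), which is small. These integrals determine the topology of $\mathcal M_{l-1}$, so the induction is complete.

At level 0, put $\Psi(H)=m_0^{-1}\ln\int e^{m_0X}d\mathsf P$ and take $\alpha\sim\Gamma_H$. Then $\Psi(H+f_I)-\Psi(H)=\langle S\rangle_{m_0}$. Choosing $J_1,\dots,J_r$ successively large, we obtain (9) from property 2, (5) and (10). ∎

### B. Adding nodes and links

**Proposition 3.** *Let $P_*^\rho$ be the infimum of $P_y^\rho$ over mixed trials. Then $N^{-1}\langle\Phi^\rho(G_N)\rangle_y\to P_*^\rho$.*

*Proof.* Write $a_N=\langle\Phi^\rho(G_N)\rangle_y$. By Proposition 1, only a lower bound is needed. Fix $\tau>0$ and an integer $M$, and let $G^\circ$ be the restriction of $G_{N+M}$ to $[N]$.

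A *star* is a new node joined to $\mathrm{Poisson}(\gamma)$ uniform nodes of $[N]$. A *bundle* is a collection of $\mathrm{Poisson}(\gamma/2)$ uniform edges on $[N]$. Up to Poisson numbers of edges of mean $O(M^2/N)$, the graph $G_{N+M}$ is $G^\circ$ with $M$ stars, and $G_N$ is $G^\circ$ with $M$ bundles.

The value $P^\rho_y$ is a difference of two means at exponent $y$. The first is that of the trial shift $\bar V$ of a star. The second is that of the trial shift $\sum\bar U$ of a bundle.

Delete all edges of any star or bundle that has more than $k_0$ endpoints in $[N]$. Each edge changes the relevant quantities by at most 1, and Poisson variables have all exponential moments. For large $k_0$, this truncation therefore changes $a_N$ and $a_{N+M}$ by at most $M\tau$. It changes the value of every mixed trial by at most $\tau$.

After the spin of its new node is summed out, a truncated star adds a term $f_I$ to $H=-\mathcal E$. So does a truncated bundle. In both cases $f$ has at most $k_0$ arguments and is bounded by some $B=B(k_0)$.

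Choose $\theta$ with $2(1-\theta)B\le\tau$. If $y>0$, choose $\theta$ and $r$ so that also $m_0=y$. If $y<0$, choose $r$ so large that $m_0B^2\le\tau$. Apply Proposition 2 with $k=k_0$, with $t=|y|$ and with tolerance $\tau e^{-2|y|B}$.

Let $H_j$ be the Hamiltonian of $G^\circ$ with $j$ stars and $M-j$ bundles. Put $b_j=\langle\mathbb E_\lambda\Psi(H_j)\rangle_y$, where $\mathbb E_\lambda$ averages the strengths. By (8),

$$a_{N+M}-a_N\ge b_M-b_0-2C_*-2M\tau-o(1)\qquad(N\to\infty).$$

The systems defining $b_{j+1}$ and $b_j$ arise from a common system, with Hamiltonian $H$, by adding respectively a star and a bundle.

*Case $y>0$.* Since $m_0=y$, (9) shows that, up to a factor $e^{O(\tau)}$,

$$e^{yb_{j+1}}=\mathbb E\Big[e^{y\Psi(H)}\,\mathbb E_\alpha\,\mathbb E_{\rm star}\,e^{yf_0(x_I(H;\alpha))}\Big].$$

The same formula with a bundle gives $e^{yb_j}$. For each $(H,\alpha)$, the empirical law of the messages $x_i(H;\alpha)$ is a trial. The ratio of the two innermost expectations is therefore at least $e^{y(P_*^\rho-\tau)}$.

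*Case $y<0$.* By (4), we may replace the mean at exponent $m_0$ in (9) by an expectation, with error at most $\tau$. Average (9) over all strengths. By Jensen's inequality, the averaged error satisfies the same exponential moment bound.

Condition on the common graph. Up to these errors, the shifts are those of a mixed trial with types $i\in[N]$. Its label consists of $\alpha$ and the strengths of the common graph. The label may have infinitely many values, but the law of $(x_1,\dots,x_N)$ on the compact space $\mathcal M_0^N$ can be approximated by finitely supported laws. The ratio of the conditional expectations for a star and a bundle is therefore at most $e^{y(P_*^\rho-O(\tau))}$.

In both cases $b_{j+1}-b_j\ge P_*^\rho-O(\tau)$. Summing over $j$, and then along arithmetic progressions in $N$, gives

$$\liminf_N a_N/N\ge P_*^\rho-O(\tau)-2C_*/M .$$

The constant $C_*$ does not depend on $M$. Let $M\to\infty$ and then $\tau\to0$. ∎

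This proves Theorem 1 for $0<y<\beta<\infty$.

## V. Negative temperatures

Let $y<0$. We must replace mixed trials by ordinary ones. For the node term, Jensen's inequality allows us to fix the label. For the link term it points the wrong way, so we need to show that the link shift hardly depends on the label.

### A. Holding the link shifts fixed

For a nonempty set $A$ of labels, write $p(A)=\sum_{g\in A}p_g$. Let $U_A$ and $V_A$ be the averages of $U_g$ and $V_g$ conditional on $g\in A$.

**Lemma 2.** *For every $\kappa\in(0,1)$ there are a law $\rho$ with $\int(1-\lambda)\,d\rho\le\kappa$ and a mixed trial with $P_y^\rho\le P_*^\rho+\kappa$ such that, for every $A$,*

$$\mathbb E_{a,b\sim\pi}\big(U_A(a,b)-\bar U(a,b)\big)^2\le C\kappa/p(A). \tag{13}$$

The idea is as follows. For a nearly optimal trial, the interpolation (7) is nearly tight, so the link shifts of the trial match those of the graph. We modify the free energy so that a few fields cannot change the link shifts of the graph. The shifts of the trial then cannot depend on $g$ either.

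*Proof.* Constants $C_\kappa$ may depend on $\kappa$, but not on the trial or on $N$.

*Controls.* Choose $\rho$ with a smooth positive density on $[0,1]$ and $\int(1-\lambda)\,d\rho\le\kappa$. Choose a smooth $w:[0,1]\to[0,1]$ that vanishes near the endpoints and satisfies $\int_0^1(1-w)\le\kappa$. Put $\chi=w/\rho$.

For $|h|\le h_0$, with $h_0$ small, the map $\lambda\mapsto\lambda+h\chi(\lambda)$ is a diffeomorphism of $[0,1]$. The image $\rho_h$ of $\rho$ has a positive density that is smooth in $(h,\lambda)$. Subadditivity of the squared Hellinger distance gives, in any dimension,

$$\Big\|\bigotimes_e\rho_{h_e}-\bigotimes_e\rho_{h'_e}\Big\|_{\rm TV}\le C_\kappa|h-h'|, \tag{14}$$

where $|\cdot|$ is the Euclidean norm.

We will choose $\eta>0$ small in terms of $\kappa$, and then $\delta\le\min(\kappa,1/2)$ small in terms of $\eta$. Take a mixed trial with $P_y^\rho\le P_*^\rho+\delta^2$, and return to the interpolation of Section III C.

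Let $X_g(\omega;h)$ be $X_g(\omega)$ with the strength of each edge $e$ replaced by $\lambda_e+h_e\chi(\lambda_e)$. The strengths of the fields are unchanged. The energy is affine in $h$ and all exponents inside $X_g$ are nonnegative, so $X_g$ is convex in $h$. Also, $|\partial_eX_g|\le\|\chi\|_\infty$.

For families $\mathbf h=(h_g)$ with entries in $[-h_0,h_0]$, put $\|\mathbf h\|^2=\sum_gp_g|h_g|^2$ and

$$\tilde X(\omega)=\min_{\mathbf h:\ \sum_gp_gh_g=0}\Big\{\sum_gp_gX_g(\omega;h_g)+\frac{\|\mathbf h\|^2}{2\eta}\Big\}. \tag{15}$$

Clearly $\tilde X\le X$. When there are no fields, $X_g$ does not depend on $g$, and convexity gives $\tilde X=X$.

Assume $2\eta\|\chi\|_\infty<h_0$. The Lagrange multiplier of the constraint at edge $e$ lies between the extreme values of $\partial_eX_g$. The minimizer $\mathbf h^*$ is therefore interior, and

$$h^*_{g,e}=-\eta\Big(\partial_eX_g-\sum_{g'}p_{g'}\partial_eX_{g'}\Big),$$

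with each derivative evaluated at the minimizer.

Let $n(\omega)$ be the number of fields. Each field lowers $X_g$ by an amount in $[0,1]$. Comparing with the system without fields, and using convexity again, gives $\|\mathbf h^*\|^2\le2\eta\,n(\omega)$. Hence

$$\sum_e\operatorname{Var}_g(\partial_eX_g)\le2n(\omega)/\eta . \tag{16}$$

*Adding an edge or a field.* Let $D_g$ be the matrix of Section III C, computed with the controls frozen at $h_g^*(\omega)$. Each $-D_g$ is still positive semidefinite, with entries in $[0,1]$, and $D_g(a,b)=U_g(a,b)$. Define $D$ and $K$ as before.

Add an edge or a field $e$. For an edge, first extend the objective in (15) to the new coordinates by its quadratic term. The addition then changes the objective by a function $S(\mathbf h)\in[-1,0]$. This function is an average over strengths of a quantity in $[-1,0]$, so it is $C_\kappa$-Lipschitz by (14).

The old objective exceeds its minimum by at least $\|\mathbf h-\mathbf h^*\|^2/(2\eta)$. It follows that

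$$\|\mathbf h^*(\omega+e)-\mathbf h^*(\omega)\|\le C_\kappa\eta,\qquad |\tilde X(\omega+e)-\tilde X(\omega)-D(e)|\le C_\kappa\eta , \tag{17}$$

where new coordinates of $\mathbf h^*(\omega)$ are set to zero. Moreover, $\tilde X(\omega+e)-\tilde X(\omega)\in[-1,0]$.

*The graph matches the trial.* Put $\tilde A(t)=N^{-1}\langle\tilde X(\omega_t)\rangle_y$, and let $\tilde{\mathbb E}_t$ be the corresponding tilted expectation. By (17), formula (7) holds for $\tilde A$ with an error of at most $C_\kappa\eta$. At the endpoints,

$$\tilde A(1)=A(1),\qquad \tilde A(1-\delta)\le A(1-\delta)\le A(0)-(1-\delta)\ell .$$

Integrating over $[1-\delta,1]$ gives

$$A(1)\le P_y^\rho-\frac\gamma{2|y|}\int_{1-\delta}^1\tilde{\mathbb E}_tK(\Delta,\Delta)\,dt+C_\kappa\eta\delta .$$

By Proposition 3, $A(1)\ge P_*^\rho-\delta^2$ for large $N$. Fix such an $N$. Then some $t\in[1-\delta,1]$ satisfies

$$\tilde{\mathbb E}_tK(\Delta,\Delta)\le C\delta+C_\kappa\eta . \tag{18}$$

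*The graph does not respond to the label.* Adding an edge or a field multiplies $e^{y\tilde X}$ by a factor in $[1,e^{|y|}]$. Mecke's formula for Poisson processes therefore gives $\tilde{\mathbb E}_t\,n(\omega)\le C\delta N$. Applied to the sum over edges in (16), it gives

$$\tilde{\mathbb E}_t\,\mathbb E_{i,j\sim\mu}\operatorname{Var}_g\Big(\partial_eX_g\big(\omega+e;h^*_g(\omega+e)\big)\Big)\le C\delta/\eta,\qquad e=ij. \tag{19}$$

Let $D_g^\lambda$ be the shift caused by $e$ when its strength is fixed at $\lambda$. Then $D_g^0=0$ and $|\partial_\lambda D_g^\lambda|\le1$. The derivative in (19) equals $\int D_g^\lambda\,\partial_{h_e}\rho_{h_e}(\lambda)\,d\lambda$. By (14) and smoothness, it is a $C_\kappa$-Lipschitz function of all the controls.

At the controls $h_g^*(\omega)$, with $h_e=0$, this derivative equals $\int\partial_\lambda D_g^\lambda\,w(\lambda)\,d\lambda$. Both this integral and $D_g(i,j)=\int D_g^\lambda\,d\rho$ are within $\kappa$ of $D_g^1$. Combining (17) and (19), we obtain

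$$\tilde{\mathbb E}_t\,\mathbb E_{i,j\sim\mu}\operatorname{Var}_gD_g(i,j)\le C\kappa^2+C_\kappa\eta^2+C\delta/\eta . \tag{20}$$

Choose $\eta$ and then $\delta$ so that the right sides of (18) and (20) are at most $C\kappa^2$.

*Transfer to the trial.* Let $D_A$ be the average of $D_g$ conditional on $g\in A$. In the positive semidefinite order, $0\preceq-p(A)D_A\preceq-D$. The Schur product theorem gives, for entrywise products,

$$0\preceq p(A)^2D_A^2\preceq p(A)D_AD\preceq D^2\preceq2y^{-2}K .$$

Each matrix $R\in\{D_A^2,\,D_AD,\,D^2\}$ is positive semidefinite with entries in $[0,1]$. By Cauchy–Schwarz,

$$|R(\pi,\pi)-R(\mu,\mu)|=|R(\Delta,\mu+\pi)|\le2R(\Delta,\Delta)^{1/2}\le CK(\Delta,\Delta)^{1/2}/p(A).$$

Also, $(D_A-D)^2\le\operatorname{Var}_g(D_g)/p(A)$ entry by entry. Expanding the square, we get

$$(D_A-D)^2(\pi,\pi)\le\frac{\mathbb E_{i,j\sim\mu}\operatorname{Var}_gD_g(i,j)+CK(\Delta,\Delta)^{1/2}}{p(A)} .$$

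The left side is the deterministic quantity in (13). Take $\tilde{\mathbb E}_t$ and apply (18) and (20). ∎

### B. Removing the label

We now split the labels into cells within which the messages are nearly independent. The number of cells must not depend on the trial.

Fix $\tau\in(0,1)$. Since $|V^k|\le C+k$, we can choose $k_0\ge2$ so that degrees above $k_0$ contribute at most $\tau$ to the expectation in the node term of any trial, mixed or not.

*Rounding.* Round every exponent up to the grid $\{\beta\theta^j:0\le j\le j_0\}$. By monotonicity, (4) and (5), this changes $f_0$ by at most

$$2(1-\theta)\|f\|_\infty+\beta\theta^{j_0}\|f\|_\infty^2/2 .$$

Merge levels with equal exponents, and insert deterministic levels at unused grid points. Every message is then represented in one fixed compact space, in which we choose a finite net $\mathcal N$.

For suitable $\theta$, $j_0$ and $\mathcal N$, depending only on $\tau$, we have replaced each $x(g,a)$ by some $\hat x(g,a)\in\mathcal N$. The functions $U_0$ and $V_0^k$, $k\le k_0$, have changed by at most $\tau$.

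*Pinning.* We use the pinning argument of [18]. Take independent types $a_1,a_2,\dots$. Let $\mathsf h_n$ be the entropy of $\hat x(g,a_{n+1})$ given $\hat x(g,a_1),\dots,\hat x(g,a_n)$, averaged over the types. This sequence is nonincreasing and lies in $[0,\ln|\mathcal N|]$.

Condition on the first $n$ messages. The mean relative entropy of the joint law of the next $k_0$ messages, with respect to the product of their marginals, is

$$\sum_{j<k_0}(\mathsf h_n-\mathsf h_{n+j})\le k_0(\mathsf h_n-\mathsf h_{n+k_0}).$$

For some $n<T$, this is at most $k_0^2\ln|\mathcal N|/T$. Take $T$ large in terms of $\tau$, fix a suitable choice of $a_1,\dots,a_n$, and apply Pinsker's inequality.

We obtain a partition of the labels into at most $n_0=|\mathcal N|^T$ cells $A$. Let $x_A(a)$ be the law of $\hat x(g,a)$ given $g\in A$. On average over the cell and over $k_0$ independent types, the conditional joint law of their messages is within $\tau$, in total variation, of the product of the laws $x_A(a)$. The bound $n_0$ depends on $\tau$ but not on the trial.

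*An ordinary trial.* Apply this construction to the trial of Lemma 2. For each cell, define an ordinary trial $\mathcal T_A$. Its exponents are $0$ followed by the grid, and its outer law is the law of $x_A(a)$ for $a\sim\pi$.

Let $\mathsf V_A$ and $\mathsf U_A$ be the two expectations in (2) for $\mathcal T_A$. Let $\mathsf V=\mathbb Ee^{y\bar V}$ and $\mathsf U=\mathbb Ee^{y\bar U}$ be those of the mixed trial.

Setting all strengths to 1 changes a shift with $k$ links by at most $k\kappa$. Together with rounding and pinning, this gives

$$\sum_Ap(A)\Big(|\mathsf V_A-\mathbb Ee^{yV_A}|+|\mathsf U_A-\mathbb Ee^{yU_A}|\Big)=O(\tau+\kappa).$$

Jensen's inequality gives $e^{y\bar V}\le\sum_Ap(A)e^{yV_A}$. By (13),

$$\sum_Ap(A)\,\mathbb E|U_A-\bar U|\le\sum_A\sqrt{C\kappa\,p(A)}\le\sqrt{Cn_0\kappa}.$$

Hence, with $\zeta=\tau+\sqrt{n_0\kappa}$,

$$\sum_Ap(A)\mathsf V_A\ge\mathsf V-O(\zeta),\qquad \sum_Ap(A)|\mathsf U_A-\mathsf U|=O(\zeta).$$

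All these expectations are bounded away from zero and infinity, and $e^{yP_y^\rho}=\mathsf V\,e^{-\gamma(\mathsf U-1)/2}$. Therefore

$$\sum_Ap(A)\,e^{yP_y(\mathcal T_A)}\ge e^{yP_y^\rho}-O(\zeta).$$

Because $y<0$, for small $\zeta$ some cell satisfies $P_y(\mathcal T_A)\le P_y^\rho+O(\zeta)$. Lemma 2, Proposition 3 and (6) now give

$$\inf_{\text{trials}}P_y\le\liminf_NN^{-1}\langle\Phi(G_N)\rangle_y+O(\tau+\sqrt{n_0\kappa}).$$

Let $\kappa\to0$ and then $\tau\to0$. With Proposition 1, this proves Theorem 1 for $y<0$ and finite $\beta$.

### C. Zero temperature

The quantities $\Phi/N$ and $V^k$ differ from their values at $\beta=\infty$ by at most $\beta^{-1}\ln|\Omega|$. Every trial at finite $\beta$ is admissible at $\beta=\infty$. Conversely, every trial at $\beta=\infty$ is admissible for all large $\beta$. Both sides of Theorem 1 thus converge to their zero-temperature counterparts, which completes its proof. ∎

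## VI. Rate functions

### A. Proof of Theorem 2

Part (b) is the usual tilting argument behind the Gärtner–Ellis theorem [20]. If $\mathcal F$ is differentiable at $y$, Chernoff bounds show that $E_G/N$ converges in probability to $\mathcal F'(y)$ under the law tilted by $e^{-yE_G}$. Undoing the tilt gives the rate $\mathcal F(y)-y\mathcal F'(y)=L(\epsilon)$.

For (a), we use the interpolation of [8]. In both problems the energy is an integer, and adding an edge $ij$ raises its minimum by

$$R(i,j)=\prod_{\sigma\text{ optimal}}c(\sigma_i,\sigma_j)\in\{0,1\}.$$

This matrix is positive semidefinite, by the Schur product theorem.

Let $N=N_1+N_2$, and let $\mu_1,\mu_2$ be uniform on the two parts. Interpolate the edge intensities linearly from $G_{N_1}\sqcup G_{N_2}$ to $G_N$. The derivative of $\mathbb P(E\le v)$ is

$$\frac{\gamma N}2\,\mathbb E\,\mathbf 1_{E=\lfloor v\rfloor}\Big[\frac{N_1}NR(\mu_1,\mu_1)+\frac{N_2}NR(\mu_2,\mu_2)-R(\mu,\mu)\Big]\ge0 .$$

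Thus

$$\mathbb P(E_{G_N}\le v_1+v_2)\ge\mathbb P(E_{G_{N_1}}\le v_1)\,\mathbb P(E_{G_{N_2}}\le v_2).$$

By Fekete's lemma, $\mathcal L(\epsilon)=\lim N^{-1}\ln\mathbb P(E_{G_N}\le\epsilon N)$ exists. It is at least $-\gamma/2$, and it is nondecreasing and concave. In particular, it is continuous for $\epsilon>0$.

Laplace's method gives $-\mathcal F(y)=\sup_{\epsilon>0}[\mathcal L(\epsilon)-y\epsilon]$ for $y\ge0$. Legendre inversion yields (a) for $G_N$. Finally, $G$ and $G_N$ can be coupled so that the number of edges in which they differ has every exponential moment bounded uniformly in $N$. Continuity of $\mathcal L$ transfers the result to $G$. ∎

### B. Two limitations

We use a standard change of measure. An event whose probability tends to 1 at some mean degree $\gamma'$ has probability at least $e^{-O(N)}$ at mean degree $\gamma$, since the relative entropy of the two graph laws is $O(N)$.

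*The Legendre transform can underestimate the rate.* Consider coloring with $q\ge3$ and small $\gamma$. The graph is colorable with high probability, so $L(0)=0$. A first moment bound gives $E_G\ge N$ with high probability at a large mean degree. The change of measure then shows that $L(1)<\infty$. By convexity, $L(\epsilon)\le C\epsilon$ on $[0,1]$.

On the other hand, nodes outside the 3-core can be colored without creating conflicts. If $E_G\ge\epsilon N$, the core therefore has $m\ge\epsilon N$ edges on at most $k=\min(\lfloor2m/3\rfloor,N)$ nodes. For a given $m$, this has probability at most

$$\binom Nk\Big(\frac{e\gamma k^2}{2mN}\Big)^m\le\Big(C_0\gamma\min(m/N,1)^{1/3}\Big)^m ,$$

with an absolute constant $C_0$. For small $\gamma$ and $\epsilon$, summing over $m$ gives

$$\limsup_N\frac1N\ln\mathbb P(E_G\ge\epsilon N)\le-\frac\epsilon3\ln\frac1\epsilon .$$

The true cost of a small positive energy thus exceeds $L(\epsilon)$. This is an instance of the non-convexity anticipated in [1].

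*Replica symmetry fails at every degree.* For vertex cover with $\gamma<1$, the solution (3) was found in [1] to be locally stable for all $y$. It is nevertheless not exact. For $y<0$, put $v=\eta\sqrt{e^{|y|}-1}$. Every trial of depth zero satisfies

$$yP_y\le\ln\big(1+\gamma e^{|y|/2}v\big)-\gamma v^2/2\le|y|/2+O_\gamma(1).$$

At a large mean degree, however, $E_G\ge3N/4$ with high probability. The change of measure gives $-\mathcal F(y)\ge3|y|/4-O_\gamma(1)$. Hence, for every $\gamma>0$, trials of positive depth are required once $y$ is sufficiently negative.

## VII. Conclusion

For antiferromagnetic pair models on Erdős–Rényi graphs, tilting the graph by its optimal cost amounts to adding one outer level to the Mézard–Parisi hierarchy. This remains true at negative temperature, where the tilt selects frustrated graphs.

Three questions are not settled here. Theorem 1 does not say how many levels are needed for given $\gamma$ and $y$, so it does not locate the phase boundaries drawn in [1]. It concerns only the binomial ensemble, although Proposition 2 makes no reference to a graph and may be useful for prescribed degrees. Finally, the non-convex parts of the high-cost tail cannot be read from the potential, and would require a microcanonical form of the cavity formula.
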